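# Quantile Independence under Imperfect Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much weaker than statistical independence is quantile independence when agents cannot fully foresee their own unobservable? We answer this question for unobservables that contain a normal shock, with standard deviation $\sigma$, realized after treatment is chosen. Selection on everything else is unrestricted. We show that $K$ quantile independence conditions, placed anywhere outside the extreme tails, imply independence up to an exponentially small error on a window of half-width $\sigma\sqrt{2K}$. If the foreseeable component has tails heavier than normal, they impose essentially nothing beyond this window. If it is normal and has correlation $\rho$ with the unobservable, we determine the largest possible gap between the treated and untreated cdfs. For equally spaced quantiles this gap has exact order $K^{-1/2}(\rho/\sqrt{2-\rho^2})^K$, compared with $1/(K+1)$ under perfect foresight. Quantiles crowded symmetrically around the median give the same order. Quantiles at rescaled Hermite zeros lower the base to $\rho/(1+\sqrt{1-\rho^2})$, and no $K$ moment conditions achieve a smaller base. We also derive sharp bounds on the quantile treatment effect for the treated.

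## 1 Introduction

Quantile independence is often adopted as a cautious substitute for statistical independence. Masten and Poirier (2018a) describe the selection on unobservables that this caution allows. For a binary treatment $X$ and an unobservable $U$, quantile independence holds exactly when the latent propensity score $\mathbb P(X=1\mid U=u)$ has the right average between consecutive quantiles. A non-constant score must therefore oscillate, and it may swing all the way from 0 to 1. They also study a model in which agents see only a noisy signal of $U$, and show that monotone choices in that model violate every quantile independence condition.

These findings raise a question. To produce such oscillations, agents must know where they stand in the distribution of $U$. Suppose we keep the noisy signal but let agents act on it in any way at all. *How much selection on unobservables is then compatible with $K$ quantile independence conditions, and does it matter which quantiles we choose?*

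In this paper we answer this question when $U$ is the sum of a foreseeable component and an unforeseeable normal shock. In section 2 we show that $K$ isolated conditions act like a whole interval of conditions. The interval has half-width $\sigma\sqrt{2K}$, however tightly the original conditions are packed.

In section 3 we take the foreseeable component to be normal as well. Our main result gives the largest gap between the treated and untreated cdfs, up to a constant factor. The gap is exponentially small in $K$. Among quantiles that avoid the extreme tails, only their number and their average normal score affect its order. We then find quantiles with the best possible exponential rate. Together these results give a quantitative answer, in this model, to Manski's (1988) question of why one should impose independence at some quantiles and not at others.

In section 4 we derive identified sets for treatment effects and give a numerical illustration. Suppose half of the population is treated and half of the variance of $U$ is foreseeable. Imperfect foresight alone allows a cdf gap of 0.5. Independence at the nine deciles alone allows a gap of 0.1. Together they allow at most 0.0051.

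### Related Literature

The closest work is Masten and Poirier (2018a) and its successor, Masten and Poirier (2023). Their bounds do not restrict agents' information. Other sensitivity analyses bound the latent propensity score directly (Masten and Poirier 2018b, Dorn and Guo 2023). Our information structure follows Cunha, Heckman, and Navarro (2005) and Imbens and Newey (2009). Imbens (2004) argues informally that a case for mean independence is usually also a case for full independence. Our results make a related point precise for quantiles. We are not aware of earlier work on the strength of quantile independence under imperfect information.

Our proofs borrow from three literatures. First, complex analysis has been used to count the zeros and modes of normal mixtures (Dytso, Yagli, Poor, and Shamai 2020, Polyanskiy and Wu 2020; see also Kashyap and Krishnapur 2020). In the function space of Bargmann (1961), a zero of multiplicity $K$ is known to control a disc with radius of order $\sqrt K$ (Borichev, Hartmann, Kellay, and Massaneda 2017). Part 1 of theorem 1 applies this idea. The converse in part 2 and the two-sided estimate in theorem 2 are, to our knowledge, new. Both require constructing choice probabilities that stay in $[0,1]$.

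Second, the lower bound in theorem 3 uses the dimension argument from the theory of $n$-widths (Pinkus 1985). Rescaled Hermite nodes have been used for Gaussian kernel quadrature by Karvonen and Särkkä (2019) and Karvonen, Oates, and Girolami (2021). Third, proposition 1 is an application of classical Markov–Krein theory (Karlin and Studden 1966, chapter VIII).

## 2 Characterizing Quantile Independence under Imperfect Foresight

### 2.1 A Class of Selection Models

We maintain the following assumption throughout.

**Assumption A1.**

1. $U=V+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim\mathcal N(0,1)$ is independent of $(V,X)$.
2. $V$ has an everywhere positive density $f_V$.
3. $X\in\{0,1\}$, and $p_x=\mathbb P(X=x)\in(0,1)$.

Agents may know $V$, and anything else that is jointly with $V$ independent of $\varepsilon$. Quantile independence is invariant to continuous, strictly increasing transformations, so A1 only needs to hold on some scale for the unobservable.

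Fix $\sigma$, $f_V$, and $p_1$, and let $\underline p=\min\{p_0,p_1\}$. A *selection rule* is a measurable function $s:\mathbb R\to[0,1]$ with $\mathbb E[s(V)]=p_1$. It specifies $\mathbb P(X=1\mid V=v)=s(v)$. We identify rules that agree almost everywhere. Define
$$
D_s(u)=F_{U\mid X}(u\mid 1)-F_{U\mid X}(u\mid 0).
$$
Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $\phi$ and $\Phi$ be the standard normal density and cdf. By A1,
$$
D_s=A_s*\phi_\sigma,\qquad
A_s(v)\equiv F_{V\mid X}(v\mid 1)-F_{V\mid X}(v\mid 0)=\frac1{p_0p_1}\int_{-\infty}^v(s-p_1)f_V. \tag{1}
$$

Following Masten and Poirier (2018a), $U$ is *$\mathcal T$-independent* of $X$ if $D_s(t)=0$ for all $t\in\mathcal T$. This is quantile independence at the levels $F_U(t)$, $t\in\mathcal T$. Let $\mathcal S(\mathcal T)$ be the set of rules with this property. We measure the selection that $\mathcal T$-independence allows by
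$$
\Delta(\mathcal T)=\sup_{s\in\mathcal S(\mathcal T)}\ \sup_{u\in\mathbb R}|D_s(u)|.
$$

The benchmark is perfect foresight, $\sigma=0$. Then $\Delta(\mathcal T)$ is the largest probability of a cell between consecutive points of $\mathcal T\cup\{\pm\infty\}$. The gap cannot exceed this probability, and treating the lowest fraction $p_1$ of each cell attains it. Hence $K$ conditions give $\Delta\ge 1/(K+1)$, with equality for equally spaced levels.

When $\sigma>0$, the function $D_s$ is analytic. So $\mathcal T$-independence on any nondegenerate interval is already full independence. We therefore study finite sets $\mathcal T$.

### 2.2 The Characterization Result

**Theorem 1 (Window characterization).** For each $K$ let $\mathcal T_K$ have $K$ points, and suppose $\max_{t\in\mathcal T_K}|t|=o(\sqrt K)$. Let $R_K=\sigma\sqrt{2K}$ and fix $\delta\in(0,1)$. There is a $c>0$ such that the following hold for all large $K$.

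1. Every $s\in\mathcal S(\mathcal T_K)$ satisfies $|D_s(u)|\le e^{-cK}$ for all $|u|\le(1-\delta)R_K$.
2. Suppose in addition that
$$
\inf_v f_V(v)e^{\theta v^2}>0\quad\text{for every }\theta>0. \tag{2}
$$
Let $s_0$ be any rule under which $V$ is $[-(1+\delta)R_K,(1+\delta)R_K]$-independent of $X$. Then there is an $s\in\mathcal S(\mathcal T_K)$ with $\sup_v|s(v)-s_0(v)|\le e^{-cK}$.

All proofs are in the appendix. Part 1 says that the $K$ conditions spread to every quantile in the window $(-R_K,R_K)$. Part 2 says that they spread no further. A rule may do anything outside a slightly larger window, provided that it equals $p_1$ inside and averages $p_1$ over each tail. An exponentially small perturbation then satisfies all $K$ conditions exactly.

Condition (2) holds for logistic, Laplace, and Student distributions. The condition on $\mathcal T_K$ holds for the equally spaced levels $j/(K+1)$ whenever $U$ has finite variance, since then $K\,\mathbb P(|U|>\epsilon\sqrt K)\to0$ for every $\epsilon>0$. With power tails, theorem 1 gives exact asymptotics.

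**Corollary 1.** Let $\mathcal T_K$ be as in theorem 1 and let (2) hold. Suppose $v^\gamma\mathbb P(V>v)\to c_+$ and $v^\gamma\mathbb P(V<-v)\to c_-$ as $v\to\infty$, where $\gamma,c_+,c_->0$. Then
$$
(2\sigma^2K)^{\gamma/2}\,\Delta(\mathcal T_K)\to\max\{c_+,c_-\}.
$$

## 3 The Choice of Quantiles

We next consider the standard normal signal model.

**Assumption A2.** $V\sim\mathcal N(0,\rho^2)$, where $\rho\in(0,1)$ and $\rho^2+\sigma^2=1$.

This covers any unobservable and signal with a Gaussian copula and correlation $\rho$. The points of $\mathcal T$ are now the normal scores of the quantile levels. Condition (2) fails, and the largest gap comes from a tradeoff between the edge of the window and the thin tails of $U$.

### 3.1 Central Quantiles

For $\mathcal T=\{t_1,\dots,t_K\}$, let $\bar t=K^{-1}\sum_jt_j$ and $m_2=K^{-1}\sum_jt_j^2$. Define
$$
r=\frac{\rho}{\sqrt{2-\rho^2}}.
$$

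**Theorem 2 (Exact order of the allowed selection).** Let A2 hold. There is a constant $C$, depending only on $\rho$ and $p_1$, with the following property. For every $K\ge1$ and every $K$-point set $\mathcal T$ with $\max_j|t_j|\le\frac14\sqrt{(1-r^2)K}$,
$$
e^{-C(1+m_2)}\ \le\ \frac{\Delta(\mathcal T)}{K^{-1/2}\,r^K\exp\big(|\bar t|\sqrt{(1-r^2)K}\big)}\ \le\ e^{C(1+m_2)}.
$$

This theorem has three implications.

First, $\Delta(\mathcal T_K)^{1/K}\to r$ whenever $\max_j|t_j|=o(\sqrt K)$. Every such placement has the same exponential rate.

Second, when $m_2$ is bounded, the order of $\Delta$ depends on the placement only through $\bar t$, and it is smallest when $\bar t=0$.

Third, spacing does not affect the order. Equally spaced levels have $\bar t=0$, $m_2\le2$, and $\max_j|t_j|\le\sqrt{2\log(K+1)}$. Hence they give $\Delta\asymp K^{-1/2}r^K$. So do any $K$ levels placed symmetrically in $[0.49,0.51]$. Under perfect foresight, the latter would leave a gap of at least 0.49 for every $K$.

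For symmetric sets there is a slightly weaker bound with an explicit constant.

**Proposition A.** Let A2 hold. Suppose $\mathcal T=-\mathcal T$ has $K$ points and $\max_jt_j^2\le(1-r^2)K/e$. Then
$$
\Delta(\mathcal T)\le\frac{\rho}{2\underline p}\,r^K.
$$

### 3.2 Optimal Quantiles

By theorem 2, improving on the base $r$ requires normal scores of order $\sqrt K$. Such scores can indeed improve it. Let $x_1,\dots,x_K$ be the zeros of the degree $K$ Hermite polynomial for the weight $e^{-x^2}$. Define
$$
\mathcal T_K^*=\{\sqrt\sigma\,x_1,\dots,\sqrt\sigma\,x_K\},\qquad r_*=\frac{\rho}{1+\sigma}.
$$
Since $r=\rho/\sqrt{1+\sigma^2}$, we have $r_*<r$.

**Theorem 3 (Optimal quantiles).** Let A2 hold. There is a constant $C$, depending only on $\rho$ and $p_1$, such that the following hold for every $K\ge1$.

1. $\Delta(\mathcal T_K^*)\le CK^{3/4}r_*^K$.
2. For any functions $g_1,\dots,g_K$ with $\mathbb E|g_j(U)|<\infty$, there is a rule $s$ under which $\mathbb E[g_j(U)\mid X]=\mathbb E[g_j(U)]$ for all $j$ and
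$$
\sup_u|D_s(u)|\ge C^{-1}K^{-5/4}r_*^K.
$$

Part 2 covers quantile independence, mean independence, restrictions on higher moments, and any mix of these. Thus, up to powers of $K$, well placed quantile conditions are the strongest $K$ moment conditions available. The placement is far from conventional: the most extreme points of $\mathcal T_K^*$ have tail probability $e^{-\sigma K(1+o(1))}$.

### 3.3 Multi-valued and Continuous Treatments

Suppose $X$ has an arbitrary distribution, A1.1 and A1.2 hold, and $F_{U\mid X}(t\mid X)=F_U(t)$ almost surely for each $t\in\mathcal T$. Then our upper bounds apply to each nondegenerate indicator $\mathbb 1(X\in B)$. For example, under the conditions of proposition A,
$$
\sup_{u,B}\big|\mathbb P(U\le u,X\in B)-F_U(u)\,\mathbb P(X\in B)\big|\le\frac\rho2\,r^K.
$$

## 4 Implications for Identification

In this section $X$ is binary and we do not impose A2.

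### 4.1 The Extreme Selection Rules

**Proposition 1.** Let $\mathcal T$ have $K\ge1$ points. Then $\mathcal S(\mathcal T)$ contains exactly two $\{0,1\}$-valued rules that switch value at most $K+1$ times. Each switches exactly $K+1$ times. One of them, $s^+$, starts at 1, and the other, $s^-$, starts at 0. For every $s\in\mathcal S(\mathcal T)$ and every $u$, the value $D_s(u)$ lies between $D_{s^-}(u)$ and $D_{s^+}(u)$.

The switch points solve $K+1$ equations, namely $\mathbb E[s(V)]=p_1$ and $D_s(t)=0$ for $t\in\mathcal T$. For example, take median independence with $V$ symmetric about zero and $p_1=1/2$. Then $s^-$ treats the middle half of the distribution of $V$, and $s^+$ treats the outer half.

### 4.2 Partial Identification of Treatment Effects

We observe the distribution of $(Y,X)$, where $Y=XY_1+(1-X)Y_0$. Let $Y_0=m(U)$ for an unknown continuous, strictly increasing function $m$, and leave $Y_1$ unrestricted. We treat $\sigma$ and $f_V$ as given, as in a sensitivity analysis. Suppose $F_{Y\mid X}(\cdot\mid0)$ is continuous and strictly increasing on its support, which is an interval.

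The parameters of interest are $\text{QTT}(q)=Q_{Y_1\mid X}(q\mid1)-Q_{Y_0\mid X}(q\mid1)$ and $\text{ATT}=\mathbb E(Y_1-Y_0\mid X=1)$. For a rule $s$, define
$$
\pi_s(q)=F_{U\mid X}\big(Q_{U\mid X}(q\mid1)\mid0\big).
$$
This function does not depend on the distribution of $Y$.

**Corollary 2.** Suppose $U$ is $\mathcal T$-independent of $X$, with $\mathcal T$ finite and nonempty. For $q\in(0,1)$, the identified set for $\text{QTT}(q)$ is the closed interval with endpoints
$$
Q_{Y\mid X}(q\mid1)-Q_{Y\mid X}\big(\pi_{s^\pm}(q)\mid0\big).
$$
Moreover, $\sup_{s\in\mathcal S(\mathcal T)}\sup_q|\pi_s(q)-q|=\Delta(\mathcal T)$. If $Y_0$ lies in an interval of length $\ell$ and $Y$ is integrable, then the ATT is within $\ell\Delta(\mathcal T)$ of $\mathbb E(Y\mid X=1)-\mathbb E(Y\mid X=0)$.

Full independence corresponds to $\pi_s(q)=q$. So $\Delta(\mathcal T)$ is the largest error, in ranks of the untreated group, made by a researcher who assumes full independence when only $\mathcal T$-independence holds.

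### 4.3 Numerical Illustration

Let A2 hold with $\rho^2=p_1=1/2$, so that $r=1/\sqrt3$. Without any quantile conditions, the rule $\mathbb 1(V<0)$ gives $D_s(0)=(2/\pi)\arcsin\rho=0.5$. The table compares the exact perfect foresight value of $\Delta$ with the upper bound of proposition A, rounded up. The hypothesis of that proposition holds in every row.

| Independent quantiles | $K$ | Perfect foresight | Bound for $\rho^2=1/2$ |
|---|---|---|---|
| Median | 1 | 0.5 | 0.41 |
| Quartiles | 3 | 0.25 | 0.14 |
| Deciles | 9 | 0.1 | 0.0051 |
| Multiples of 5% | 19 | 0.05 | $2.1\times10^{-5}$ |
| Percentiles | 99 | 0.01 | $1.8\times10^{-24}$ |

In this example, decile independence locates every counterfactual quantile to within about half a percentile.

## 5 Conclusion

We studied how much selection on unobservables survives finitely many quantile independence conditions when part of the unobservable cannot be foreseen. With a normal shock, the conditions extend to a window of half-width $\sigma\sqrt{2K}$. In the normal signal model, the remaining selection is exponentially small, at a rate we determined exactly. A researcher who imposes many quantile conditions in order to avoid assuming independence therefore gains little robustness, unless agents are believed to be very well informed.

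Our rates hold for fixed $\sigma>0$ and rely on the shock being normal for every agent. If a randomly chosen fraction $\eta$ of agents observe $U$, they alone can produce a gap of $\eta/(K+1)$. We have not determined the rates for other shock distributions, or the exact power of $K$ in theorem 3.

## Appendix: Proofs

Throughout, $z=u+iy$ is a complex variable. The letter $C$ denotes a positive constant that depends only on $(\sigma,f_V,p_1)$ and may change from line to line.

### Preliminary lemmas

**Lemma 1.** For every rule $s$, $D_s$ extends to an entire function, and
$$
|D_s(z)|\le e^{y^2/2\sigma^2}\,(|A_s|*\phi_\sigma)(u)\le e^{y^2/2\sigma^2}. \tag{3}
$$
Under A2,
$$
|D_s(z)|\le\min\Big\{\frac{\rho}{2\underline p},\ \frac{C}{1+|z|}\Big\}\,e^{-u^2/2+y^2/2\sigma^2}. \tag{4}
$$

*Proof.* The first claim follows from (1), $|A_s|\le1$, and $|\phi_\sigma(u+iy)|=\phi_\sigma(u)e^{y^2/2\sigma^2}$.

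Equation (1) also gives $|A_s'|\le f_V/\underline p$ and $|A_s|\le\min\{F_V,1-F_V\}/\underline p$. Under A2 the last expression is at most $e^{-v^2/2\rho^2}/(2\underline p)$. The convolution of $e^{-v^2/2\rho^2}$ with $\phi_\sigma$ is $\rho e^{-u^2/2}$. This gives (4) with the factor $\rho/(2\underline p)$.

Next, $|A_s|*\phi_\sigma\le\min\{\Phi,1-\Phi\}/\underline p$. By Mills' ratio, (4) holds with the factor $C/(1+|u|)$. Finally, $|D_s'(z)|\le\phi(u)e^{y^2/2\sigma^2}/\underline p$. Integrate this from $u$ to $u+iy$ and use $\int_0^{|y|}e^{t^2/2\sigma^2}dt\le Ce^{y^2/2\sigma^2}/(1+|y|)$. This gives (4) with the factor $C/(1+|y|)$. The last two factors together give $C/(1+|z|)$. ∎

**Lemma 2.** Let $g$ be entire, with $|g|\le M$ on the circle $|z-z_0|=R$. Suppose $g$ vanishes at the distinct points $z_0+R\alpha_j$, where $\alpha_1,\dots,\alpha_K\in(-1,1)$. Then for $\xi\in[-1,1]$,
$$
|g(z_0+R\xi)|\le M\prod_{j=1}^K\frac{|\xi-\alpha_j|}{1-\alpha_j\xi}.
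$$

*Proof.* Divide $g(z_0+R\zeta)$ by $\prod_j(\zeta-\alpha_j)/(1-\alpha_j\zeta)$, which has modulus one on $|\zeta|=1$. Then apply the maximum principle. ∎

The next lemma recovers a selection rule from a proposed cdf gap.

**Lemma 3.** Let $H(z)=P(z)e^{-\beta z^2/2+\beta'z}$, where $P$ is a real polynomial, $\beta'\in\mathbb R$, and $0<\beta<\sigma^{-2}$. There is a real integrable function $d$ with $d*\phi_\sigma=H'$ and $\int d=0$ such that, for all real $u$ and $v$,
$$
|d(v)|\le\frac{e^{(u-v)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\int|H'(u+iy)|\,e^{-y^2/2\sigma^2}\,dy. \tag{5}
$$
If $|d|\le Mf_V$, then $s=p_1+p_0p_1d/(Mf_V)$ is a rule, and $D_s=H/M$.

*Proof.* Set $d(v)=\int H'(v+iy)\phi_\sigma(y)\,dy$, which is real by conjugation. Write $H'(z)=\int e^{i\omega z}k(\omega)\,d\omega$. Here $k$ is a polynomial times $e^{-\omega^2/2\beta}$ times a factor $e^{ib\omega}$ with $b$ real. By Fubini's theorem,
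$$
d(v)=\int e^{i\omega v}e^{\sigma^2\omega^2/2}k(\omega)\,d\omega.
$$
Since $\sigma^2<1/\beta$, $d$ is a Schwartz function and $d*\phi_\sigma=H'$. Hence $\int d=\int H'=0$.

By Cauchy's theorem we may move the line of integration from real part $v$ to any real part $u$:
$$
d(v)=\frac1{\sqrt{2\pi}\,\sigma}\int H'(u+iy)\,e^{(u+iy-v)^2/2\sigma^2}\,dy.
$$
The integrand has Gaussian decay in $y$, uniformly on vertical strips, so the shift is valid. This gives (5). The last claim follows from (1) and $p_0p_1\le\underline p$. ∎

### Proofs for section 2

*Proof of theorem 1.* Rescale so that $\sigma=1$. Write $R=\sqrt{2K}$ and $a=\max_j|t_j|=o(R)$.

**Part 1.** By (3), the function $g(z)=D_s(z)e^{z^2/4}$ satisfies $|g(z)|\le e^{|z|^2/4}$. Apply lemma 2 on $|z|=R$, with $M=e^{K/2}$. Each factor in the product is at most $|\xi|+a/R$. Hence
$$
|D_s(R\xi)|\le\Big[(|\xi|+a/R)\,e^{(1-\xi^2)/2}\Big]^K.
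$$
The function $\xi e^{(1-\xi^2)/2}$ is strictly increasing on $[0,1]$ and equals 1 at $\xi=1$. So for large $K$ the bracket is bounded away from 1, uniformly over $|\xi|\le1-\delta$.

**Part 2.** We construct a small correction that agrees with $D_{s_0}$ on $\mathcal T_K$. Below, the $o(K)$ terms are uniform in $s_0$, $k$, and $z$.

The function $A_{s_0}$ vanishes on $[-(1+\delta)R,(1+\delta)R]$, and $\mathbb P(|\varepsilon|\ge\delta R/2)\le e^{-\delta^2K/4}$. By (3), $g(z)=D_{s_0}(z)e^{z^2/4}$ therefore satisfies
$$
|g(z)|\le e^{|z|^2/4-\delta^2K/4}\qquad\text{for }|z|\le(1+\delta/2)R.
$$
Let $L$ be the polynomial of degree less than $K$ that interpolates $g$ on $\mathcal T_K$. In Newton's form,
$$
L(z)=\sum_{k=0}^{K-1}c_k\prod_{j=1}^k(z-t_j).
$$
Since $g$ is real on $\mathbb R$, we have $c_k=g^{(k)}(\xi_k)/k!$ for some $\xi_k\in[-a,a]$. For large $K$ we have $a\le\delta R/2$. Cauchy's estimate on the circle of radius $\sqrt{2k}$ about $\xi_k$ then gives
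$$
|c_k|\le\Big(\frac e{2k}\Big)^{k/2}e^{-\delta^2K/4+o(K)},
$$
where the first factor is 1 for $k=0$.

Let $\chi=e^{-\delta^2/4}<1$. For all $t\ge0$ we have $t^k\le(2k/(e\chi))^{k/2}e^{\chi t^2/4}$. Using this with $t=|z|+a$, and $\chi^{-k/2}\le e^{\delta^2K/8}$, we obtain
$$
|L(z)|\le e^{-\delta^2K/8+o(K)}\,e^{\chi(|z|+a)^2/4}\qquad\text{for all }z\in\mathbb C.
$$
By Cauchy's estimate on a unit circle, $L'$ satisfies the same bound with $a+1$ in place of $a$.

Set $H(z)=L(z)e^{-z^2/4}$ and $\theta=(1-\chi)/8$, so that $\chi/4<1/4-\theta$. Then
$$
|H'(z)|e^{-y^2/2}=|L'(z)-zL(z)/2|\,e^{-|z|^2/4}\le e^{-\delta^2K/8+o(K)}e^{-\theta|z|^2}.
$$
Apply lemma 3 with $u=v$, and then use (2). For large $K$ this gives $|d|\le\epsilon f_V$ with $\epsilon=e^{-\delta^2K/9}$. Define
$$
s=p_1+\frac{s_0-p_1-p_0p_1\,d/f_V}{1+\epsilon}.
$$
The numerator lies in $[-(1+\epsilon)p_1,(1+\epsilon)p_0]$ and has mean zero, so $s$ is a rule. Also $|s-s_0|\le2\epsilon$. Finally, $D_s=(D_{s_0}-H)/(1+\epsilon)$, which vanishes on $\mathcal T_K$. ∎

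*Proof of corollary 1.* Let $s\in\mathcal S(\mathcal T_K)$ and $u_K=(1-\delta)R_K$. For $u\ge u_K$,
$$
|D_s(u)|\le\max_x\mathbb P(U>u_K\mid X=x)\le\mathbb P(U>u_K)+|D_s(u_K)|.
$$
The left tail is handled in the same way. A normal shock does not change power tail asymptotics. So part 1 of theorem 1 gives $\Delta(\mathcal T_K)\le(\max\{c_+,c_-\}+o(1))u_K^{-\gamma}$.

For the lower bound, suppose without loss of generality that $c_+\ge c_-$. Let $b=(1+\delta)R_K$, and define $b'>b$ by $\mathbb P(V>b')=p_0\mathbb P(V>b)$. Let $s_0$ equal $p_1$ on $(-\infty,b]$, 1 on $(b,b']$, and 0 above $b'$. Then $A_{s_0}\ge0$, $A_{s_0}=0$ on $(-\infty,b]$, and $A_{s_0}(b')=\mathbb P(V>b)$.

Fix $h>0$. For $|v-b'|\le h$,
$$
|A_{s_0}(v)-A_{s_0}(b')|\le\mathbb P(|V-b'|\le h)/\underline p=o(b^{-\gamma}).
$$
Hence $D_{s_0}(b')\ge\mathbb P(|\sigma\varepsilon|\le h)(c_++o(1))b^{-\gamma}$. Part 2 of theorem 1 gives an $s\in\mathcal S(\mathcal T_K)$ with $|D_s-D_{s_0}|\le e^{-cK}/(p_0p_1)$. Let $K\to\infty$, and then let $h\to\infty$ and $\delta\to0$. ∎

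### Proofs for section 3

*Proof of theorem 2.* **Part 1 (Notation).** Let $\lambda=\rho^2/\sigma^2$, so that $\sigma^{-2}=1+\lambda$ and $r^2=\lambda/(\lambda+2)$. Define
$$
R=\sqrt{2K/\lambda},\qquad \zeta=\frac{z-\bar t}{R}=\xi+i\vartheta,\qquad \alpha_j=\frac{t_j-\bar t}{R},\qquad \nu=\frac1K\sum_j\alpha_j^2.
$$
Then $rR=\sqrt{(1-r^2)K}$, $\sum_j\alpha_j=0$, $K\nu\le\lambda m_2/2$, and $\bar t^{\,2}\le m_2$. The hypothesis on $\mathcal T$ gives $|\bar t|\le R/4$ and $|\alpha_j|\le r/2$.

Let $\Gamma(z)=\exp(-z^2/2-K\zeta^2/2)$. Direct calculation shows that
$$
|\Gamma(z)|=e^{-u^2/2+y^2/2\sigma^2}e^{-K|\zeta|^2/2},\qquad
\Gamma(\bar t+R\xi)=\exp\Big(-\frac{\bar t^{\,2}}2-\bar tR\xi-\frac{K\xi^2}{2r^2}\Big). \tag{6}
$$
Let $\Pi(\zeta)=\prod_j(\zeta-\alpha_j)$ and $\eta=(|\zeta|^2+\nu)^{1/2}$. The mean of $|\zeta-\alpha_j|^2$ over $j$ is $\eta^2$. So Maclaurin's inequalities give
$$
|\Pi(\zeta)|\le\eta^K,\qquad|\Pi'(\zeta)|\le K\eta^{K-1}. \tag{7}
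$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we also have, for real $b$,
$$
\prod_j(1-b\alpha_j)\ge e^{-b^2K\nu}\qquad\text{whenever }\max_j|b\alpha_j|\le1/2. \tag{8}
$$

Finally, for $x>0$ let $\kappa(x)=\log x+(1-x^2/r^2)/2$. This function is maximized at $r$, with $\kappa(r)=\log r$, and $\kappa''\le-r^{-2}$. Therefore
$$
K\kappa(x)+|\bar t|Rx\le K\log r+|\bar t|rR+r^2\bar t^{\,2}/\lambda\qquad\text{for all }x>0. \tag{9}
$$

**Part 2 (Upper bound).** Let $s\in\mathcal S(\mathcal T)$. On the circle $|\zeta|=1$ we have $|z|\ge3R/4$. By (4) and (6), $|D_s/\Gamma|\le CK^{-1/2}e^{K/2}$ on this circle. For $|\xi|\le1$, lemma 2 and (6)–(8) give
$$
|D_s(\bar t+R\xi)|\le CK^{-1/2}e^{K/2}\,\eta^Ke^{K\nu}\exp\Big(|\bar t|R|\xi|-\frac{K\xi^2}{2r^2}\Big).
$$
Since $\xi^2=\eta^2-\nu$ and $|\xi|\le\eta$, this is at most
$$
CK^{-1/2}e^{Cm_2}\exp\big(K\kappa(\eta)+|\bar t|R\eta\big).
$$
For $|\xi|>1$, the point $u=\bar t+R\xi$ satisfies $|u|\ge R-|\bar t|\ge3R/4$. Since $K\kappa(1)=-R^2/2$, (4) gives
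$$
|D_s(u)|\le CK^{-1/2}\exp\big(K\kappa(1)+|\bar t|R\big).
$$
In both cases (9) yields the upper bound.

**Part 3 (Lower bound).** Define
$$
H(z)=e^{K/2}(1-\zeta^2)\,\Pi(\zeta)\,\Gamma(z).
$$
This function vanishes on $\mathcal T$. Lemma 3 applies to it, with $\beta=1+\lambda/2<\sigma^{-2}$. The factor $1-\zeta^2$ is included to obtain the sharp power of $K$.

We have $\Gamma'/\Gamma=-z-K\zeta/R$, which is at most $CR(1+\eta)$ in modulus. Also $K/R=\lambda R/2$. By (7),
$$
|H'(z)|\le CR\,|\Gamma(z)|\,e^{K/2}\eta^{K-1}(1+\eta)^2\big(|1-\zeta^2|+1/K\big).
$$
Write $\varrho=|\zeta|$. Then $0\le\eta-\varrho\le\sqrt\nu\le1/2$, and so $(\varrho-1)^2\le2(\eta-1)^2+2\nu$. Using $\log\eta\le\eta-1$,
$$
e^{K/2}\eta^{K-1}e^{-K\varrho^2/2}\le e^{1+K\nu/2}e^{-K(\eta-1)^2/2}\le e^{1+K\nu}e^{-K(\varrho-1)^2/4}.
$$
Moreover, $|1-\zeta^2|\le|1-\varrho^2|+2\varrho|\vartheta|$. Combining these bounds with (6),
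$$
|H'(z)|e^{-y^2/2\sigma^2}\le CRe^{K\nu}e^{-u^2/2}\,(J_1+J_2),
$$
where
$$
J_1=(1+\varrho)^2\big(|1-\varrho^2|+1/K\big)e^{-K(\varrho-1)^2/4},\qquad
J_2=(1+\varrho)^2\varrho|\vartheta|\,e^{-K(\varrho-1)^2/4}.
$$

Fix $\xi$ and integrate over $\vartheta$. Since $\varrho\ge|\vartheta|$,
$$
J_1\le CK^{-1/2}(1+\varrho)^3e^{-(\varrho-1)^2/8}\le\frac{CK^{-1/2}}{1+\vartheta^2}.
$$
Changing variables from $|\vartheta|$ to $\varrho$, with $|\vartheta|\,d|\vartheta|=\varrho\,d\varrho$, gives
$$
\int J_2\,d\vartheta\le2\int_0^\infty(1+\varrho)^2\varrho^2e^{-K(\varrho-1)^2/4}\,d\varrho\le CK^{-1/2}.
$$
Since $dy=R\,d\vartheta$, we conclude that
$$
\int|H'(u+iy)|e^{-y^2/2\sigma^2}\,dy\le C\sqrt K\,e^{K\nu}e^{-u^2/2}\qquad\text{for all }u.
$$

Now take $u=v/\rho^2$ in (5). For this choice, $(u-v)^2/2\sigma^2-u^2/2=-v^2/2\rho^2$. Hence $|d|\le Mf_V$ with $M=C\sqrt Ke^{K\nu}$. By lemma 3 there is an $s\in\mathcal S(\mathcal T)$ with $D_s=H/M$.

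Choose $\xi\in\{-r,r\}$ with $\bar t\xi\le0$. By (8) with $b=1/\xi$, we have $|\Pi(\xi)|\ge r^Ke^{-K\nu/r^2}$. By (6),
$$
|H(\bar t+R\xi)|\ge(1-r^2)\,r^K\exp\big(|\bar t|rR-\bar t^{\,2}/2-K\nu/r^2\big).
$$
Dividing by $M$ gives the lower bound. ∎

*Proof of proposition A.* We use the notation of the previous proof, with $\bar t=0$. The hypothesis says that $\alpha\equiv\max_j|\alpha_j|\le r/\sqrt e$. For $|\xi|\le1$, the pair $\pm\alpha_j$ contributes
$$
\frac{|\xi^2-\alpha_j^2|}{1-\xi^2\alpha_j^2}\le\max\{\xi^2,\alpha^2\}
$$
to the product in lemma 2. A point at zero contributes $|\xi|$. By (4) and (6),
$$
|D_s(R\xi)|\le\frac\rho{2\underline p}\,e^{K(1-\xi^2/r^2)/2}\max\{|\xi|,\alpha\}^K.
$$
If $|\xi|>\alpha$, the last two factors multiply to $e^{K\kappa(|\xi|)}\le r^K$. Otherwise their product is at most $e^{K/2}\alpha^K\le r^K$. For $|\xi|>1$, use (4) and $e^{-R^2/2}=e^{K\kappa(1)}\le r^K$. ∎

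*Proof of theorem 3.* Let $\psi_k$ be the Hermite functions, which are orthonormal in $L^2(\mathbb R)$. Let $e_k(u)=\sigma^{-1/4}\psi_k(u/\sqrt\sigma)$, and let $\mathcal H_n$ be the span of $e_0,\dots,e_n$. We use three standard facts (Szegő 1975, chapter V; Indritz 1961).

(a) $|\psi_k|\le\pi^{-1/4}$. Hence $\|h\|_\infty\le C\sqrt{n+1}\,\|h\|_2$ for $h\in\mathcal H_n$.

(b) By the recurrence relations, differentiation and multiplication by $u$ both map $\mathcal H_n$ into $\mathcal H_{n+1}$, with $L^2$ norm at most $C\sqrt{n+1}$.

(c) Mehler's formula states that, for $0<w<1$,
$$
\sum_kw^k\psi_k(x)\psi_k(x')=\frac1{\sqrt{\pi(1-w^2)}}\exp\Big(-\frac{(1+w^2)(x^2+x'^2)-4wxx'}{2(1-w^2)}\Big).
$$

Note that $2r_*/(1+r_*^2)=\rho$ and $(1-r_*^2)/(1+r_*^2)=\sigma$. So (c) gives
$$
\rho\,\phi(w)\phi_\sigma(u-\rho w)=c_\rho\sum_kr_*^ke_k(u)e_k(w)
$$
for all real $u,w$ and some constant $c_\rho>0$. Define $b_s(w)=A_s(\rho w)/\phi(w)$. By Mills' ratio, $|b_s(w)|\le C/(1+|w|)$, so $\|b_s\|_2\le C$. By (1),
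$$
D_s=c_\rho\sum_kr_*^k\langle b_s,e_k\rangle e_k. \tag{10}
$$

**Part 1.** Let $s\in\mathcal S(\mathcal T_K^*)$. Split (10) as $D^<+D^\ge$, according to whether $k<K$ or $k\ge K$. By (a), $\|D^\ge\|_\infty\le Cr_*^K$. On $\mathcal T_K^*$ we have $D^<=-D^\ge$.

The function $e^{x^2}D^<(\sqrt\sigma x)^2$ is a polynomial of degree at most $2K-2$. Gauss–Hermite quadrature, with nodes $x_j$ and weights $\omega_j>0$, integrates it exactly. Thus
$$
\|D^<\|_2^2=\sqrt\sigma\sum_j\omega_je^{x_j^2}D^\ge(\sqrt\sigma x_j)^2\le Cr_*^{2K}\sum_j\omega_je^{x_j^2}.
$$
The quadrature error for a smooth function is a positive multiple of its $2K$th derivative at some point. So the rule does not overestimate $\int x^{2n}e^{-x^2}dx$ for any $n$. Also $x_j^2\le2K+1\le3K$ (Szegő 1975, chapter VI). Expanding the exponential in powers of $x^2$,
$$
\sum_j\omega_je^{x_j^2}\le e^3\sum_j\omega_je^{(1-1/K)x_j^2}\le e^3\int e^{-x^2/K}dx=e^3\sqrt{\pi K}.
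$$
Hence $\|D^<\|_2\le CK^{1/4}r_*^K$. By (a), $\|D^<\|_\infty\le CK^{3/4}r_*^K$.

**Part 2.** For $b\in\mathcal H_K$ let $h(w)=b'(w)-wb(w)$, so that $h\phi=(b\phi)'$. In particular, $\mathbb E[h(V/\rho)]=0$. The conditions $\mathbb E[h(V/\rho)g_j(U)]=0$ are $K$ homogeneous linear equations on a space of dimension $K+1$. Choose a solution $b$ with $\|b\|_2=1$. By (a) and (b), $0<\|h\|_\infty\le CK$. Then
$$
s(v)=p_1+p_0p_1\,h(v/\rho)/\|h\|_\infty
$$
is a rule that satisfies the $K$ moment conditions, and $b_s=b/\|h\|_\infty$.

By (10), $D_s\in\mathcal H_K$ and $\|D_s\|_2\ge C^{-1}K^{-1}r_*^K$. By (b) and Chebyshev's inequality, at least half of $\int D_s^2$ comes from an interval of length $C\sqrt K$. Therefore $\|D_s\|_\infty\ge C^{-1}K^{-1/4}\|D_s\|_2$, which gives the result. ∎

### Proofs for section 4

We use Laguerre's rule of signs. Suppose $d$ is integrable and not almost everywhere zero. Suppose $\mathbb R$ splits into $n+1$ intervals on which $d$ is alternately nonnegative and nonpositive. Then $d*\phi_\sigma$ has at most $n$ real zeros, counted with multiplicity.

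To see this, note that $d*\phi_\sigma(u)$ is a positive multiple of $\int e^{uv/\sigma^2}d(v)e^{-v^2/2\sigma^2}dv$. Multiplying by $e^{-uv_1/\sigma^2}$, where $v_1$ is a dividing point, and then differentiating removes one sign change. The claim follows by Rolle's theorem and induction. If there are exactly $n$ zeros, then $d$ is not almost everywhere zero on the first interval. In that case $d*\phi_\sigma$ has the sign of that interval as $u\to-\infty$.

*Proof of proposition 1.* Fix $u_0<\min\mathcal T$. Consider the functions of $v$ given by $1$ and $\Phi((t-v)/\sigma)$, for $t\in\mathcal T\cup\{u_0\}$. The derivative of a nonconstant combination is a positive function times a sum of at most $K+1$ real exponentials. So every nontrivial combination has at most $K+1$ zeros.

In particular, these functions are linearly independent. Since $p_1\in(0,1)$, the constant rule therefore produces an interior point of the set of attainable values of $\big(\mathbb E[s(V)],(\mathbb E[s(V)\Phi((t-V)/\sigma)])_{t\in\mathcal T}\big)$, as $s$ ranges over $[0,1]$-valued functions.

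The generalized Neyman–Pearson lemma (Lehmann and Romano 2005, theorem 3.6.1) now applies. It says that $D_s(u_0)$ has a maximizer and a minimizer over $\mathcal S(\mathcal T)$. It also says that each equals 1 where some nontrivial combination of the above functions is positive, and 0 where it is negative. Thus each is $\{0,1\}$-valued with at most $K+1$ switches.

Let $s^*\in\mathcal S(\mathcal T)$ be any $\{0,1\}$-valued rule with at most $K+1$ switches. Let $s\in\mathcal S(\mathcal T)$ differ from it, and put $B=D_{s^*}-D_s$. This function vanishes on $\mathcal T$ and at $\pm\infty$. So $B'$ has a zero in each of the $K+1$ open cells determined by $\mathcal T$.

On the other hand, $B'=d*\phi_\sigma$ with $d=(s^*-s)f_V/(p_0p_1)$. This $d$ is nonnegative where $s^*=1$ and nonpositive where $s^*=0$. By the rule of signs, $s^*$ has exactly $K+1$ switches, and $B'$ has no further zeros. Hence $B$ vanishes only on $\mathcal T$, and it changes sign at each point of $\mathcal T$. On the first cell, $B$ is positive if $s^*$ starts at 1 and negative if $s^*$ starts at 0.

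Taking $s\equiv p_1$ shows that the maximizer starts at 1 and the minimizer starts at 0. Call them $s^+$ and $s^-$. The sign pattern of $B$ shows that $D_{s^+}-D_s$ and $D_{s^-}-D_s$ never have the same strict sign, which is the claimed bound. It also gives uniqueness: two distinct such rules with the same starting value would each have a strictly larger, or each a strictly smaller, value of $D(u_0)$ than the other. ∎

*Proof of corollary 2.* Under any rule $s$, both conditional cdfs of $U$ are continuous and strictly increasing. Since $F_{Y\mid X}(m(u)\mid0)=F_{U\mid X}(u\mid0)$,
$$
Q_{Y_0\mid X}(q\mid1)=Q_{Y\mid X}(\pi_s(q)\mid0).
$$
Conversely, every $s\in\mathcal S(\mathcal T)$ is consistent with the data. Take $m(u)=Q_{Y\mid X}(F_{U\mid X}(u\mid0)\mid0)$, and draw $Y_1$ independently from the distribution of $Y\mid X=1$. So it suffices to find the range of $\pi_s(q)$ over $\mathcal S(\mathcal T)$.

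Let $u_s=Q_{U\mid X}(q\mid1)$. We have $F_{U\mid X}(\cdot\mid1)=F_U+p_0D_s$. By proposition 1 this cdf lies pointwise between its values under $s^-$ and $s^+$. Hence $u_s$ lies between $u_{s^-}$ and $u_{s^+}$. The law of total probability gives
$$
p_1q+p_0\pi_s(q)=F_U(u_s).
$$
So $\pi_s(q)$ lies between $\pi_{s^-}(q)$ and $\pi_{s^+}(q)$. Mixtures of $s^-$ and $s^+$ belong to $\mathcal S(\mathcal T)$, and by continuity they attain every intermediate value.

Next, $q-\pi_s(q)=D_s(u_s)$, and $u_s$ ranges over $\mathbb R$ as $q$ ranges over $(0,1)$. This gives the second claim. The last claim follows from
$$
\mathbb E(Y_0\mid X=0)-\mathbb E(Y_0\mid X=1)=\int D_s\,dm. \qquad ∎
$$
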